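# A short proof of global convergence for the Polak–Ribière–Polyak algorithm under the quadratic branch of the YWL line search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Yang and Wang (J. Inequal. Appl. 2019:195) state that the Polak–Ribière–Polyak algorithm with the Yuan–Wei–Lu (YWL) line search satisfies $\liminf\|g_k\|=0$, provided that every step lies in the quadratic branch of that line search (their Case i). We derive this theorem from one scalar inequality. The proof has no case distinction and uses no bound on the gradients or directions, no Taylor expansion and no Zoutendijk condition. Besides Case i, it requires only that the objective be bounded below and have a Lipschitz gradient. Under the same hypotheses the inequality gives an $O(\varepsilon^{-2})$ iteration bound. An example shows that Case i cannot be omitted.

**MSC:** 90C26

**Keywords:** PRP method; Global convergence; YWL line search; Nonconvex functions; Iteration bound

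## 1 Introduction

We study the problem

$$\min\{f(x)\mid x\in\mathbb R^n\} \tag{1.1}$$

for a differentiable, possibly nonconvex function $f$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and let $\|\cdot\|$ be the Euclidean norm. The Polak–Ribière–Polyak (PRP) method [7, 8] takes steps

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0, \tag{1.2}$$

along the directions

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{\|g_k\|^2}\,d_k. \tag{1.3}$$

A standard choice of $\alpha_k$ is given by the weak Wolfe–Powell conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k \tag{1.4}$$

and

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.5}$$

with $0<\delta<1/2$ and $\delta<\sigma<1$. For nonconvex $f$ these conditions do not guarantee convergence [1, 2, 10]. Yuan, Wei and Lu [11] replaced them by the YWL conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k+\alpha_k\min\Big[-\delta_1g_k^Td_k,\ \delta\frac{\alpha_k}{2}\|d_k\|^2\Big] \tag{1.6}$$

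and

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k+\min\big[-\delta_1g_k^Td_k,\ \delta\alpha_k\|d_k\|^2\big], \tag{1.7}$$

where $0<\delta_1<\delta$. Their analysis of the PRP method concerns the branch in which the quadratic term attains the minimum in (1.7), that is,

$$\delta\alpha_k\|d_k\|^2\le-\delta_1g_k^Td_k. \tag{1.8}$$

Following [6], we call (1.8) *Case i*. The convergence theorem of [11] has further hypotheses on $g_k^Td_k$ and $g_{k+1}^Td_k$. Li, Yang and Wang [6, Theorem 2.1] keep Case i and drop these. Their argument first bounds the directions and then treats $\|d_k\|\to0$ and $\alpha_k\to0$ separately.

The underlying mechanism is due to Powell [9]. A short step turns the next PRP direction towards $-g_{k+1}$, and he deduced convergence for exact line searches when $s_k\to0$ (see also [5]). Gilbert and Nocedal [3] abstracted this behaviour as their Property (∗). Grippo and Lucidi [4] and Zhou [12] obtained convergence of the unmodified PRP formula with other line searches.

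We use Powell's mechanism too, but we measure the *relative* distance from $d_k$ to $-g_k$. The curvature condition then turns the usual estimate for the directions into a pure contraction. To our knowledge this inequality, Lemma 2.1 below, is new. The paper offers the following:

- A proof of the theorem of [6] from the triangle and Cauchy–Schwarz inequalities, with no appeal to earlier results.
- Weaker assumptions: Case i is kept, but neither a bounded level set nor second derivatives are needed.
- An explicit iteration bound in Case i, and an example of nonconvergence without it.

Section 2 contains the whole convergence proof. Section 3 gives the iteration bound and the example, and Section 4 concludes.

## 2 PRP algorithm and global convergence

The method is that of [6, 11].

**Algorithm 1** (PRP method with the YWL line search)

*Step 1:* Fix $x_1\in\mathbb R^n$, a tolerance $\varepsilon\ge0$, and parameters $0<\delta_1<\delta<1/2$, $\delta<\sigma<1$. Put $d_1=-g_1$ and $k=1$.

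*Step 2:* Terminate if $\|g_k\|\le\varepsilon$.

*Step 3:* Pick $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kd_k$ satisfies (1.6) and (1.7).

*Step 4:* Form $d_{k+1}$ by (1.3), increase $k$ by one, and return to Step 2.

**Assumption A** The function $f$ is differentiable, $f_*:=\inf f>-\infty$, and for some $L>0$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad x,y\in\mathbb R^n. \tag{2.1}$$

**Remark 2.1**

(1) Assumption i of [6] consists of Assumption A, the condition $f\in C^2$, and boundedness of the initial level set.

(2) Case i is a hypothesis on the steps taken, and we do not assert that it can always be met. In [6] it is introduced before the statements and used in the proofs of both Lemma 2.1 and Theorem 2.1. We write it into the theorem.

For $g_k\ne0$, define

$$\rho_k=1+\frac{\|d_k+g_k\|}{\|g_k\|}\ \ge 1,\qquad t_k=\frac{\|y_k\|}{\|g_k\|},\qquad \kappa=2+\frac1{1-\sigma}. \tag{2.2}$$

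**Lemma 2.1** *If $g_k$ and $g_{k+1}$ are nonzero and (1.3) and (1.5) hold, then*

$$\rho_{k+1}\le\frac{1+\kappa t_k}{2}\,\rho_k. \tag{2.3}$$

*Proof* Writing $d_k=-g_k+(d_k+g_k)$, we see that

$$\|d_k\|\le\rho_k\|g_k\|,\qquad -g_k^Td_k\ge(2-\rho_k)\|g_k\|^2.$$

Hence (1.3) gives

$$\rho_{k+1}=1+\frac{|g_{k+1}^Ty_k|\,\|d_k\|}{\|g_{k+1}\|\,\|g_k\|^2}\le1+t_k\rho_k, \tag{2.4}$$

while (1.5) gives

$$2-\rho_k\le\frac{-g_k^Td_k}{\|g_k\|^2}\le\frac{y_k^Td_k}{(1-\sigma)\|g_k\|^2}\le\frac{t_k\rho_k}{1-\sigma}. \tag{2.5}$$

Adding (2.5) to twice (2.4) yields $2\rho_{k+1}-\rho_k\le\kappa t_k\rho_k$, which is (2.3). □

**Theorem 2.1** *Suppose that Assumption A holds and that Algorithm 1 generates an infinite sequence, with Case i at every step. Then*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof* By (1.8) the minimum in (1.7) is nonnegative, so (1.5) holds. Since $\delta_1<\delta$, (1.8) also gives $-g_k^Ts_k\ge\|s_k\|^2$, so by (1.6),

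$$f_k-f_{k+1}\ge-\delta g_k^Ts_k-\frac\delta2\|s_k\|^2\ge\frac\delta2\|s_k\|^2. \tag{2.6}$$

As $f$ is bounded below, $s_k\to0$, and then $y_k\to0$ by (2.1). If $\liminf\|g_k\|>0$, then $t_k\to0$, and (2.3) gives $\rho_{k+1}\le\frac34\rho_k$ for all large $k$. This is impossible because $\rho_k\ge1$. □

**Remark 2.2**

(1) The shortest other route we know adapts Powell's argument. Assuming $\|g_k\|$ is bounded away from zero, one bounds $\|g_k\|$ above, bounds $\|d_k\|$ by a geometric series, deduces $d_k+g_k\to0$, and contradicts Zoutendijk's condition, which must itself be proved or quoted. Lemma 2.1 replaces all four stages. The decrease estimate (2.6) is shared with [6], and (2.4) is a scale-free form of the usual recursion for $\|d_k\|$. The new step is to cancel the constant term of (2.4) against (2.5).

(2) The proof also avoids a gap in [6]. The case $\alpha_k\to0$ is treated there by the expansion $g_{k+1}^Td_k=g_k^Td_k+O(\|\alpha_kd_k\|^2)$. In general the remainder is only $O(\alpha_k\|d_k\|^2)$, as $f(x)=\|x\|^2/2$ shows. With that remainder, the computation in [6] gives no lower bound on $\alpha_k$.

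## 3 Further results

The algorithm is unchanged, so we refer to [6] for numerical tests. Nothing in this section is needed for Theorem 2.1.

### 3.1 An iteration bound

**Theorem 3.1** *Suppose that Assumption A holds and that Algorithm 1 performs $N\ge1$ steps, all in Case i. Then*

$$\min_{1\le k\le N+1}\|g_k\|\le\kappa L\sqrt{\frac{2(f_1-f_*)}{\delta N}}. \tag{3.1}$$

*In particular, a run in Case i with tolerance $\varepsilon>0$ has at most $1+2\kappa^2L^2(f_1-f_*)/(\delta\varepsilon^2)$ steps.*

*Proof* Let $m$ be the minimum in (3.1). We may assume $m>0$. As above, (1.5) and (2.6) hold for $k\le N$. Put $\bar t=\frac1N\sum_{k=1}^Nt_k$. Since $\rho_1=1$, Lemma 2.1 and the arithmetic–geometric mean inequality give

$$1\le\rho_{N+1}\le\prod_{k=1}^N\frac{1+\kappa t_k}{2}\le\Big(\frac{1+\kappa\bar t}{2}\Big)^N.$$

Thus $\kappa\bar t\ge1$. By (2.1), the Cauchy–Schwarz inequality and (2.6),

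$$m\le\kappa m\bar t\le\frac\kappa N\sum_{k=1}^N\|y_k\|\le\kappa L\Big(\frac1N\sum_{k=1}^N\|s_k\|^2\Big)^{1/2}\le\kappa L\sqrt{\frac{2(f_1-f_*)}{\delta N}}.$$

If the run continues after $N$ steps, then $m>\varepsilon$, which gives the last assertion. □

### 3.2 Case i cannot be omitted

**Example 3.1** Fix any admissible $\delta_1,\delta,\sigma$, take $\varepsilon<1$, and put $\eta=\delta-\delta_1>0$. Choose an even function $f\in C^\infty(\mathbb R)$ with $f(x)=x^2$ for $|x|\ge4$ and

$$f(1)=0,\qquad f'(1)=-1,\qquad f(3)=3\eta,\qquad f'(3)=1.$$

It is bounded below, and it has bounded level sets and a bounded second derivative. So it satisfies all of Assumption i in [6]. Start at $x_1=3$ and use the step sizes $2,4,2,4,\dots$. Formulas (1.2) and (1.3) produce the following values.

| $k$ | $x_k$ | $f_k$ | $g_k$ | $d_k$ |
|---|---|---|---|---|
| 1 | $3$ | $3\eta$ | $1$ | $-1$ |
| 2 | $1$ | $0$ | $-1$ | $-1$ |
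| 3 | $-3$ | $3\eta$ | $-1$ | $1$ |

For $k=1$, conditions (1.6) and (1.7) read $0\le\eta$ and $1\ge-\sigma+\delta_1$. For $k=2$, they read $3\eta\le4\eta$ and $1\ge\sigma-\delta_1$. All four are true. Since $(x_3,d_3)=-(x_1,d_1)$ and $f$ is even, every later step is admissible as well. The algorithm therefore cycles through $3,1,-3,-1$, with $|g_k|=1$ for all $k$.

Every second direction in this example is an ascent direction. Algorithm 1 allows this, whereas Case i excludes it.

## 4 Conclusion

(1) In Case i, global convergence of the PRP algorithm under the YWL line search follows from the single inequality (2.3). A relatively small change in the gradient contracts $\rho_k$, and $\rho_k$ cannot fall below one.

(2) The argument needs only a lower bound on $f$ and a Lipschitz gradient, so it contains the theorem of [6]. Under the same hypotheses it gives an $O(\varepsilon^{-2})$ iteration bound.

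(3) Without Case i the conclusion can fail, even for a smooth function with bounded level sets.
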